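# Linear Scalarization and Stability of Set-Valued Optimization Problems with Strictly Naturally Quasi-Functions and Nonconvex Values

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether weighted sums still find all solutions of a naturally quasi-functional set-valued optimization problem when the values of the objective are not convex. The image may then be nonconvex, and minimal points need not admit supporting hyperplanes. We prove that the answer is nevertheless positive for upper semicontinuous, compact-valued, strictly naturally quasi-functions in finite dimensions. The efficient, weakly efficient and Henig solutions are weighted-sum solutions, and they do not change when each value is replaced by its convex hull. Without strictness this fails. For closed feasible sets and bounded sublevel sets, however, weighted sums can miss a solution only if two decisions tie at an unsupported point. In the strict case we also show that countably many decisions produce all unsupported points. For closed feasible sets, we obtain the Painlevé–Kuratowski convergence of the solution sets under locally equibounded naturally quasi-functional perturbations of a strict problem.

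**Keywords** Set-valued optimization · Naturally quasi-functions · Nonconvex values · Linear scalarization · Painlevé–Kuratowski convergence

**Mathematics Subject Classification** 49K40 · 90C26 · 90C29 · 90C31

## 1 Introduction

Linear scalarization is a basic tool of vector and set-valued optimization; see, e.g., [1,2]. If the upper image $F(A)+P$ of a problem is convex, then every weak minimal point minimizes a weighted sum. Many generalized convexity notions lead to this conclusion. Tanaka [3] studied naturally quasiconvex vector functions, and Jeyakumar, Oettli and Natividad [4] proved an alternative theorem for functions with quasiconvex weighted sums. Kuroiwa [5] showed that an upper semicontinuous naturally quasiconvex set-valued mapping with *convex values* has a convex upper image. Weaker conditions, such as near-subconvexlikeness [6], also work by producing a supporting hyperplane at the minimal point.

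Following the stability results of [7,8] for vector problems, Li, Wang and Lin [9] studied set-valued problems with naturally quasi-functions. Their definition, taken from [5], does not force the values to be convex, but their proofs use Kuroiwa's result and rotundity of the values. Nonconvex values are usually handled by nonlinear scalarization [10], which is used in [11,12] to study solution sets under strict natural quasiconvexity and related conditions. Similarly, Jahn's linear vectorization [13] requires convex sets, and other schemes have been designed for nonconvex ones [14–16]. To our knowledge, the following question has not been considered: *do weighted sums find all solutions of a naturally quasi-functional problem whose values are not convex?*

Separation at the minimal point cannot answer it, since that point may lie in the interior of the convex hull of the upper image. The purpose of this paper is to show that the *decision* producing such a point still minimizes a weighted sum. For upper semicontinuous compact-valued mappings in finite dimensions, we prove this in two situations:

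- for naturally quasi-functions on closed convex sets, with bounded sublevel sets and no ties at unsupported points (Theorem 3.1);
- for all strictly naturally quasi-functions on convex sets (Theorem 3.2).

The proof flattens a paraboloid that touches the upper image from below, and shows that the decision producing the contact points cannot change along the way.

Sect. 2 contains the definitions and the lemma on touching paraboloids. Sect. 3 gives the scalarization theorems. In Sect. 4, we describe the nonconvex part of a strict problem and treat the lower set order. Sect. 5 is devoted to stability, and Sect. 6 concludes.

## 2 Preliminaries

Let $P\subseteq\mathbb R^l$ be a closed, convex and pointed cone with $\operatorname{int}P\neq\emptyset$, and let $P^*$ be its dual cone. The set $\operatorname{int}P^*$ consists of the functionals that are positive on $P\setminus\{0\}$. We write $\operatorname{co}$, $\operatorname{cl}$ and $\partial$ for convex hull, closure and boundary, and $\mathbb B(a,r)$ for a closed ball.

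We consider the problem
$$\min_{x\in A}F(x),\tag{$A,F$}$$
where $A\subseteq\mathbb R^k$ is nonempty and convex, and $F:A\rightrightarrows\mathbb R^l$ has nonempty compact values. Put $F_+(x):=F(x)+P$ and $(\operatorname{co}F)(x):=\operatorname{co}F(x)$. The sublevel sets of $F$ are $F^\alpha:=\{x\in A:\alpha\in F_+(x)\}$, $\alpha\in\mathbb R^l$.

Recall that $F$ is upper semicontinuous (u.s.c.) iff, whenever $x_n\to x$ in $A$ and $y_n\in F(x_n)$, a subsequence of $\{y_n\}$ converges to a point of $F(x)$. In this case $\operatorname{co}F$ is also u.s.c. and compact-valued.

**Definition 2.1** A point $y$ of a set $D\subseteq\mathbb R^l$ is *minimal* iff $(D-y)\cap(-P)=\{0\}$, and *weak minimal* iff $y\notin D+\operatorname{int}P$. It is *Henig minimal* iff $(D-y)\cap(-P')=\{0\}$ for some convex cone $P'$ with $P\setminus\{0\}\subseteq\operatorname{int}P'$.

We denote by $\operatorname{Sol}(A,F)$, $\operatorname{Sol}^w(A,F)$ and $\operatorname{Sol}^H(A,F)$ the sets of $x\in A$ such that $F(x)$ contains a minimal, a weak minimal and a Henig minimal point of $F(A)$, respectively. These are the efficient, weakly efficient and Henig *solution sets*. They are the projections onto $\mathbb R^k$ of the three minimizer sets of [9].

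**Definition 2.2** For $\xi\in P^*$, let $\varphi_\xi(x):=\min_{y\in F(x)}\langle\xi,y\rangle$. The *weighted-sum solution sets* are
$$S(A,F):=\bigcup_{\xi\in P^*\setminus\{0\}}\operatorname*{argmin}_A\varphi_\xi,\qquad S^+(A,F):=\bigcup_{\xi\in\operatorname{int}P^*}\operatorname*{argmin}_A\varphi_\xi .$$

For every problem,
$$S^+\subseteq\operatorname{Sol}^H\subseteq\operatorname{Sol}\subseteq\operatorname{Sol}^w\quad\text{and}\quad S^+\subseteq S\subseteq\operatorname{Sol}^w.\tag{1}$$
For the first inclusion, take $P'=\{0\}\cup\{y:\langle\xi,y\rangle>0\}$.

The upper image $E:=F(A)+P$ has interior $F(A)+\operatorname{int}P$, so its weak minimal points form the set $E\cap\partial E$. Moreover, $x\in\operatorname{Sol}^w(A,F)$ iff $F_+(x)$ meets $\partial E$.

A point of $E\cap\partial E$ is *supported* iff it minimizes some $\xi\in P^*\setminus\{0\}$ over $E$. Every linear functional bounded below on $E$ belongs to $P^*$. Hence a point of $E\cap\partial E$ is unsupported iff it lies in $\operatorname{int}\operatorname{co}E$.

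**Definition 2.3** (see [5,9]) The mapping $F$ is a *naturally quasi-$P$-function* ($P$-NQF) iff, for all $x_1,x_2\in A$, $y_i\in F(x_i)$ and $x\in[x_1,x_2]$, the segment $[y_1,y_2]$ meets $F(x)+P$. It is a *strictly naturally quasi-$P$-function* ($P$-SNQF) iff this segment meets $F(x)+\operatorname{int}P$ whenever $x_1\ne x_2$ and $x\in\,]x_1,x_2[$.

The second property implies the first. Both extend at once to points $y_i\in F_+(x_i)$.

**Definition 2.4** (see [9,17]) Sets $D_n$ converge to $D$ in the Painlevé–Kuratowski sense, written $D_n\xrightarrow{\rm P.K.}D$, iff $\limsup_nD_n\subseteq D\subseteq\liminf_nD_n$. We write $(A_n,F_n)\xrightarrow{\rm P.K.}(A,F)$ iff the epigraphs $\{(x,y):x\in A_n,\ y\in F_n(x)+P\}$ converge in this sense to the epigraph of $F$.

**Lemma 2.1** (see [5]) *If $F$ is u.s.c., convex-valued and $P$-NQF, then $F(A)+P$ is convex. Consequently, $\operatorname{Sol}^w(A,F)=S(A,F)$.*

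**Lemma 2.2** *Let $F$ be u.s.c. and $\xi\in P^*\setminus\{0\}$.*

(i) *If $x_n\to x$ in $A$, $y_n\in F_+(x_n)$ and $y_n\to y$, then $y\in F_+(x)$. Also, $\varphi_\xi$ is lower semicontinuous.*

(ii) *If $A$ is closed and all sublevel sets of $F$ are bounded, then $S(A,F)$ is closed, and so is $F(B)+P$ for every closed $B\subseteq A$.*

(iii) *If $F$ is $P$-NQF, then $\varphi_\xi$ is quasiconvex. If $F$ is $P$-SNQF, then*
$$\varphi_\xi(x)<\max\{\varphi_\xi(x_1),\varphi_\xi(x_2)\}\quad\text{for }x_1\ne x_2,\ x\in\,]x_1,x_2[.\tag{2}$$
*In that case $\varphi_\xi$ has at most one minimizer, and $\operatorname{co}F$ is $P$-SNQF.*

*Proof* (i) This follows from the sequential description of upper semicontinuity and the closedness of $P$.

(ii) Let $x_n\in S(A,F)$ and $x_n\to x$. Choose unit vectors $\xi_n\in P^*$ and points $y_n\in F(x_n)$ minimizing $\xi_n$ over $F(A)$. Along a subsequence, $\xi_n\to\bar\xi$ and $y_n\to y\in F(x)$. Then $y$ minimizes $\bar\xi$ over $F(A)$, so $x\in S(A,F)$.

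Next, let $x_n\in B$, $y_n\in F_+(x_n)$ and $y_n\to y$. For $e\in\operatorname{int}P$, we eventually have $x_n\in F^{y+e}$. So $\{x_n\}$ has a cluster point in $B$, and (i) applies.

(iii) The inequalities follow by choosing $y_i\in F(x_i)$ with $\langle\xi,y_i\rangle=\varphi_\xi(x_i)$ in Definition 2.3. Suppose that $y_i\in\operatorname{co}F(x_i)$ and that $[y_1,y_2]$ misses the open convex set $\operatorname{co}F(x)+\operatorname{int}P$. Separation gives $\zeta\in P^*\setminus\{0\}$ with $\max_i\langle\zeta,y_i\rangle\le\varphi_\zeta(x)$, contrary to (2). □

We use the standard scalarizing function of [10] to parametrize boundaries.

**Lemma 2.3** *Let $E=E+P$ be a nonempty, closed and proper subset of $\mathbb R^l$, and let $e\in\operatorname{int}P$. Then $u(z):=\min\{t:z+te\in E\}$ is finite and continuous. Moreover, $u(z+te)=u(z)-t$, $E=\{u\le0\}$ and $\partial E=\{u=0\}$.*

*Proof* Since $\mathbb Re+P=\mathbb R^l$, the set $\{t:z+te\in E\}$ is neither empty nor $\mathbb R$. It is therefore a closed half-line bounded below. If $\mathbb B(e,\rho)\subseteq P$, then $u(z')\le u(z)+\|z-z'\|/\rho$. The remaining assertions follow. □

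The next lemma is the main step. The envelopes in its proof are the proximal hulls of [17]. Enlarging a touching ball is a classical device associated with Motzkin's theorem [18], and the persistence of multiple contact points is familiar from the propagation of singularities [19]. The additional fact needed here is that nearby contact sets are joined by a chord lying strictly below the graph.

**Lemma 2.4** *Let $f$ be a continuous real function on $\Delta:=\mathbb B(a,r)$, where $r>0$. Call $b,c\in\Delta$ linked iff*
$$f((1-s)b+sc)>(1-s)f(b)+sf(c)\quad\text{for all }s\in\,]0,1[.$$
*Suppose that $\Delta$ is partitioned into closed sets, possibly uncountably many, such that linked points always lie in the same member. Let $Z$ be the member containing $a$. Then $v(Z)=v(\Delta)$, where*
$$v(D):=\inf\Big\{\sum_i\mu_if(b_i):\ b_i\in D,\ \mu_i>0,\ \sum_i\mu_i=1,\ \sum_i\mu_ib_i=a\Big\}$$
*and the sums are finite.*

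*Proof* For $\kappa\ge0$, put $f_\kappa:=f+\kappa\|\cdot-a\|^2$, and let $g(\kappa)$ be the value at $a$ of the convex envelope of $f_\kappa$ on $\Delta$. The convex hull of the graph of $f_\kappa$ is compact. Hence there is a convex combination, with positive weights, such that
$$\sum_i\mu_ib_i=a,\qquad\sum_i\mu_if_\kappa(b_i)=g(\kappa).\tag{3}$$
The function $g$ is nondecreasing and $r^2$-Lipschitz. Also, $\min f\le g\le f(a)$ and $g(0)=v(\Delta)$.

If $g(0)=f(a)$, the conclusion is trivial. Otherwise,
$$I:=\{\kappa>0:g(\kappa)<f(a)\}=\,]0,\kappa^*[\quad\text{for some }\kappa^*\in\,]0,+\infty].$$
Call $(\kappa,p)$ *admissible* iff
$$q_{\kappa,p}(b):=g(\kappa)+\langle p,b-a\rangle-\kappa\|b-a\|^2\le f(b)\quad\text{for all }b\in\Delta,$$
and let $C(\kappa,p)$ be the set where equality holds. Each $\kappa$ admits such a $p$, namely a subgradient at $a$ of the convex envelope of $f_\kappa$.

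*Step 1: each $\kappa>0$ determines a member of the partition.* Since $q_{\kappa,p}$ is strictly concave, distinct points of $C(\kappa,p)$ are linked. By (3), $\sum_i\mu_i(f-q_{\kappa,p})(b_i)=0$. Thus the points $b_i$ lie in $C(\kappa,p)$ for every admissible $p$. It follows that one member $Z(\kappa)$ contains all the sets $C(\kappa,p)$.

If $\kappa\in I$, then (3) involves at least two distinct points. Each $C(\kappa,p)$ then has at least two points.

*Step 2: compactness.* Let $\kappa_n\to\kappa\in\,]0,+\infty[$, let $(\kappa_n,p_n)$ be admissible, and let $c_n\in C(\kappa_n,p_n)$. Admissibility gives
$$r\|p_n\|\le\max f-\min f+\kappa_nr^2.$$
Along a subsequence, therefore, $p_n\to p$ and $c_n\to c$. The functions $q_n:=q_{\kappa_n,p_n}$ converge uniformly to $q:=q_{\kappa,p}$. Hence $(\kappa,p)$ is admissible and $c\in C(\kappa,p)$.

*Step 3: $Z(\cdot)$ is constant on $I$.* It suffices to prove local constancy. Suppose that $\kappa_n\to\kappa\in I$ and $Z(\kappa_n)\ne Z(\kappa)$ for all $n$. Take $c_n,c,q_n,q$ as in Step 2, and choose $b\in C(\kappa,p)\setminus\{c\}$.

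For $s\in\,]0,1[$, put
$$z:=(1-s)c_n+sb,\qquad m:=(1-s)f(c_n)+sf(b),\qquad d_n:=\|c_n-b\|.$$
Since $q(b)=f(b)$ and $q_n(c_n)=f(c_n)$, we have
$$\begin{aligned}f(z)&\ge q(z)=m-(1-s)(f-q)(c_n)+\kappa s(1-s)d_n^2,\\ f(z)&\ge q_n(z)=m-s(f-q_n)(b)+\kappa_ns(1-s)d_n^2.\end{aligned}$$
Multiplying the first inequality by $s$ and the second by $1-s$, and adding, we obtain
$$f(z)-m\ge s(1-s)\big[\min\{\kappa,\kappa_n\}\,d_n^2-(f-q)(c_n)-(f-q_n)(b)\big].$$
The bracket does not depend on $s$ and tends to $\kappa\|c-b\|^2>0$. So $c_n$ and $b$ are linked for large $n$, a contradiction. Denote the constant value of $Z(\cdot)$ on $I$ by $Z_0$.

*Step 4: $Z_0=Z$.* Take $\kappa_n\in I$ increasing to $\kappa^*$.

If $\kappa^*<+\infty$, Step 2 and the closedness of $Z_0$ give a point of $Z_0\cap C(\kappa^*,p)$ for some admissible $p$. Since $g(\kappa^*)=f(a)$, we also have $a\in C(\kappa^*,p)$. Step 1 yields $a\in Z_0$.

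If $\kappa^*=+\infty$, then (3) provides $c_n\in Z_0$ with $f(c_n)+\kappa_n\|c_n-a\|^2\le f(a)$. Thus $c_n\to a$, and again $a\in Z_0$.

Consequently, for $\kappa\in I$ the points in (3) lie in $Z$, so that $v(Z)\le g(\kappa)$. Letting $\kappa\downarrow0$ gives $v(Z)\le v(\Delta)$. The reverse inequality is obvious. □

## 3 Scalarization of the Solution Sets

We first restate Lemma 2.4 for upper images.

**Proposition 3.1** *Let $E=E+P$ be a nonempty, closed and proper subset of $\mathbb R^l$. Suppose that $\partial E$ is partitioned into closed sets, and that distinct points $y,z\in\partial E$ lie in the same member whenever $]y,z[\,\cap E=\emptyset$. Let $Z$ be a member, $y\in Z$ and $w\in(y-\operatorname{int}P)\cap\operatorname{cl}\operatorname{co}E$. Then*
$$\inf_{z\in Z}\langle\xi,z\rangle\le\langle\xi,w\rangle\quad\text{for all }\xi\in P^*.$$

*Proof* Since $y-\operatorname{int}P$ is open, we may assume that $w$ is a convex combination of points $w_j\in E$. Let $u$ be given by Lemma 2.3 with $e:=y-w$. Let $\Delta$ be a ball centered at $w$ containing all $w_j$. For $f:=u|_\Delta$, we have $v(\Delta)\le0$.

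The mapping $\pi(b):=b+u(b)e$ is continuous from $\Delta$ to $\partial E$, and $\pi(w)=y$. The nonempty preimages of the members therefore partition $\Delta$ into closed sets. If $b$ and $c$ are linked, then for $s\in\,]0,1[$,
$$u\big((1-s)\pi(b)+s\pi(c)\big)=u((1-s)b+sc)-(1-s)u(b)-su(c)>0.$$
So $]\pi(b),\pi(c)[$ misses $E$, and $b,c$ lie in the same preimage.

By Lemma 2.4, for each $\varepsilon>0$ there is a convex combination $w=\sum_i\mu_ib_i$ with $\pi(b_i)\in Z$ and $t:=\sum_i\mu_iu(b_i)\le\varepsilon$. Since $\sum_i\mu_i\pi(b_i)=w+te$, we get
$$\inf_{z\in Z}\langle\xi,z\rangle\le\langle\xi,w\rangle+\varepsilon\langle\xi,e\rangle .$$
Letting $\varepsilon\downarrow0$ completes the proof. □

**Theorem 3.1** *Let $A$ be closed and convex. Let $F$ be u.s.c., compact-valued and $P$-NQF, with bounded sublevel sets. Assume that*

(T) *no unsupported weak minimal point of $F(A)+P$ belongs to $F(x)+P$ for two different $x\in A$.*

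*Then $\operatorname{Sol}^w(A,F)=S(A,F)$.*

*Proof* Write $S:=S(A,F)$ and $E:=F(A)+P$. By (1), it suffices to exclude the existence of $x_0\in\operatorname{Sol}^w(A,F)\setminus S$. Suppose that such a point exists; then $E\ne\mathbb R^l$. By Lemma 2.2 (ii), $E$ is closed, and so are the sets
$$Z_S:=\partial E\cap(F(S)+P),\qquad Z_x:=\partial E\cap F_+(x)\quad(x\in A\setminus S).$$
These sets cover $\partial E$. If $F_+(x)$ contains a supported point, then $x\in S$. Hence all points of each $Z_x$ are unsupported. By (T), the above sets are pairwise disjoint.

We check the hypothesis of Proposition 3.1 for this partition. Let $y,z\in\partial E$ be distinct, with $]y,z[\,\cap E=\emptyset$. Unless both lie in $Z_S$, we may assume that $y\in Z_x$ for some $x\notin S$. Choose $x'\in A$ with $z\in F_+(x')$. If $x'=x$, then $z\in Z_x$.

Otherwise, for each $x''\in\,]x,x'[$, the segment $[y,z]$ meets $F_+(x'')$. It can do so only at $y$ or $z$, and (T) excludes $y$. Thus $z\in F_+(x'')$. Letting $x''\to x$ and using Lemma 2.2 (i), we again obtain $z\in Z_x$.

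Now fix $y_0\in Z_{x_0}$ and $e\in\operatorname{int}P$. Since $y_0$ is unsupported, the set
$$J:=\{t>0:y_0-te\in\operatorname{cl}\operatorname{co}E\}$$
is nonempty. Proposition 3.1 and the inclusion $Z_{x_0}\subseteq F_+(x_0)$ give
$$\varphi_\xi(x_0)\le\langle\xi,y_0-te\rangle\quad\text{for all }t\in J,\ \xi\in P^*.\tag{4}$$
In particular, $J$ is bounded and has a largest element $\bar t$. The point $w:=y_0-\bar te$ lies on the boundary of $\operatorname{cl}\operatorname{co}E$. It therefore minimizes some $\xi\in P^*\setminus\{0\}$ over that set. By (4),
$$\varphi_\xi(x_0)\le\langle\xi,w\rangle\le\varphi_\xi(x)\quad\text{for all }x\in A.$$
Hence $x_0\in S$, a contradiction. □

For strictly naturally quasi-functions, condition (T) is automatic, and the closedness and boundedness assumptions can be removed.

**Theorem 3.2** *Let $A$ be convex, and let $F$ be u.s.c., compact-valued and $P$-SNQF. Then*
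$$(a)\ \ \operatorname{Sol}(A,F)=\operatorname{Sol}^w(A,F)=S(A,F);\qquad(b)\ \ \operatorname{Sol}^H(A,F)=S^+(A,F).$$

*Proof* (a) Let $B\subseteq A$ be compact and convex. For distinct $x_1,x_2\in B$, Definition 2.3 gives
$$F_+(x_1)\cap F_+(x_2)\subseteq F(x)+\operatorname{int}P\quad\text{for all }x\in\,]x_1,x_2[.\tag{5}$$
So $(B,F)$ satisfies (T), and Theorem 3.1 applies to it.

Let $x_0\in\operatorname{Sol}^w(A,F)$. For $x\in A$, consider the compact set
$$\Xi(x):=\{\xi\in P^*:\|\xi\|=1,\ \varphi_\xi(x_0)\le\varphi_\xi(x)\}.$$
Given $x_1,\dots,x_m\in A$, the point $x_0$ is weakly efficient on $B:=\operatorname{co}\{x_0,\dots,x_m\}$. Theorem 3.1 gives $\bigcap_{i=1}^m\Xi(x_i)\ne\emptyset$. By compactness, all the sets $\Xi(x)$ have a common point. Thus $x_0\in S(A,F)$.

Next, let $x_0$ minimize $\varphi_\xi$ with $\xi\in P^*\setminus\{0\}$. By Lemma 2.2 (iii), the minimizers of $\xi$ over $F(A)$ form a nonempty compact subset of $F(x_0)$. A point minimizing a fixed $\xi^0\in\operatorname{int}P^*$ over this subset is minimal in $F(A)$. So $x_0\in\operatorname{Sol}(A,F)$, and (a) follows from (1).

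(b) Let $y_0\in F(x_0)$ be Henig minimal in $F(A)$, with associated cone $P'$. The set $\Theta:=\{p\in P:\langle\xi^0,p\rangle=1\}$ is a compact subset of $\operatorname{int}P'$. For small $\varepsilon>0$, the cone $Q:=\mathbb R_+(\Theta+\mathbb B(0,\varepsilon))$ is closed, convex and pointed, and
$$P\setminus\{0\}\subseteq\operatorname{int}Q\subseteq P'\setminus\{0\}.$$
Thus $F$ is $Q$-SNQF, and $y_0$ is weak minimal with respect to $Q$. Applying (a) to $Q$, we find that $x_0$ minimizes $\varphi_\xi$ for some $\xi\in Q^*\setminus\{0\}\subseteq\operatorname{int}P^*$. The reverse inclusion is in (1). □

**Corollary 3.1** *Under the assumptions of Theorem 3.2, the problems $(A,F)$ and $(A,\operatorname{co}F)$ have the same efficient, weakly efficient and Henig solution sets.*

*Proof* The two mappings have the same functions $\varphi_\xi$. By Lemma 2.2 (iii), Theorem 3.2 applies to both. □

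**Remark 3.1** (i) Condition (T) is vacuous when $F(A)+P$ is convex. It therefore covers both the convex-valued case of Lemma 2.1 and the strict case.

(ii) In [9, Corollary 2.1], weak minimizers are identified with minimizers when the values are convex and rotund. Theorem 3.2 (a) shows that neither assumption is needed for the solution sets.

(iii) Weighted sums need not find all minimal *points*. Theorem 3.2 says that each minimal point belongs to $F(x)$ for a weighted-sum solution $x$.

The next example shows that Theorem 3.2 applies to problems with nonconvex upper images.

**Example 3.1** Let $A=[-1,1]$, $P=\{(a,s):s\ge2|a|\}$ and $\tau(a)=\max\{1-|a|,0\}$. Define
$$F(x)=\{(a,\,2x^2+\tau(a)):|a-x|\le2\}.$$
This mapping is continuous and compact-valued. To check that it is $P$-SNQF, take $x_1\ne x_2$ with $x_1^2\ge x_2^2$, and let $x=\lambda x_1+(1-\lambda)x_2$ with $\lambda\in\,]0,1[$. Let $y_i\in F(x_i)$ have first coordinates $a_i$, and put $a(\eta):=\eta a_1+(1-\eta)a_2$. Choose $\eta$ as follows:

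- if $|a(\lambda)|\ge1$, take $\eta=\lambda$;
- if $|a(\lambda)|<1$ and $|a_1|\le1$, take $\eta=1$;
- otherwise, take $\eta\in\,]\lambda,1[$ with $|a(\eta)|=1$.

In each case,
$$|a(\eta)-x|\le2,\quad \tau(a(\eta))\le\eta\tau(a_1)+(1-\eta)\tau(a_2),\quad x^2<\eta x_1^2+(1-\eta)x_2^2.$$
Hence $\eta y_1+(1-\eta)y_2\in F(x)+\operatorname{int}P$.

No set $F(x)+P$ is convex, since it contains $(\pm1,2x^2)$ but not $(0,2x^2)$. The points $(a,\tau(a))$ with $|a|<1$ are minimal in $F(A)$ and unsupported. Nevertheless, weighted sums determine the solution sets. Up to scaling, the nonzero elements of $P^*$ are $\xi=(\mu,1)$ with $|\mu|\le2$, and $\varphi_\xi(x)=2x^2+\mu x-2|\mu|$. Therefore
$$\operatorname{Sol}=\operatorname{Sol}^w=[-\tfrac12,\tfrac12],\qquad\operatorname{Sol}^H=\,]-\tfrac12,\tfrac12[.$$

Neither (T) in Theorem 3.1 nor strictness in Theorem 3.2 can be omitted.

**Example 3.2** Let $A=[0,1]$, $P=\mathbb R^2_+$ and
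$$F(x)=\{(x,x),\ (-2,1),\ (1,-2),\ (-9-x,6-x),\ (6-x,-9-x)\}.$$
This continuous mapping is $P$-NQF. Indeed, Definition 2.3 is clear if one of $y_1,y_2$ is a constant point, or if both lie on the first branch. If both lie on the last two branches, the one with the smaller argument belongs to $F_+(x)$. The remaining pairs are covered, up to symmetry, by
$$\tfrac45(x_1,x_1)+\tfrac15(-9-x_2,6-x_2)\in(-2,1)+P.$$
For $\xi\in P^*$ with $\xi_1+\xi_2=1$, we have $\varphi_\xi(x)=6-15\max\{\xi_1,\xi_2\}-x$. Thus $S(A,F)=\{1\}$, and every $\varphi_\xi$ even satisfies (2). However, $(0,0)$ is minimal in $F(A)$ and is attained only at $x=0$. Condition (T) fails at $(-2,1)$.

## 4 Structure of the Nonconvex Part

In this section $F$ is $P$-SNQF and $E:=F(A)+P$. By (5), each $y\in E\cap\partial E$ belongs to $F_+(x)$ for exactly one decision $x$, which we denote by $x(y)$.

Part (i) of the following theorem says that any strict improvement of $y$ obtained by mixing outcomes of several decisions can be matched by mixing outcomes of $x(y)$ alone.

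**Theorem 4.1** *Let $A$ be convex, and let $F$ be u.s.c., compact-valued and $P$-SNQF.*

(i) *For every $y\in E\cap\partial E$,*
$$(y-\operatorname{int}P)\cap\operatorname{cl}\operatorname{co}E\ \subseteq\ \operatorname{co}F(x(y))+P.$$

(ii) *The mapping $x(\cdot)$ is locally constant on the set of unsupported points of $E\cap\partial E$. In particular, at most countably many decisions produce these points.*

*Proof* (i) The right-hand side is closed and $y-\operatorname{int}P$ is open. It therefore suffices to consider $w\in(y-\operatorname{int}P)\cap\operatorname{co}E$. Choose a polytope $B\subseteq A$ containing $x(y)$ such that $w\in\operatorname{co}E_B$, where $E_B:=F(B)+P$. Then $E_B$ is closed and $y\in\partial E_B$.

By (5), the nonempty sets $\partial E_B\cap F_+(x)$, $x\in B$, partition $\partial E_B$ into closed sets. By Definition 2.3, a segment joining two different members meets $\operatorname{int}E_B$, necessarily away from its endpoints. Proposition 3.1 therefore gives $\varphi_\xi(x(y))\le\langle\xi,w\rangle$ for all $\xi\in P^*$. By separation, $w\in\operatorname{co}F(x(y))+P$.

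(ii) Let $y$ be unsupported and $e\in\operatorname{int}P$. The set $\{t>0:y-te\in\operatorname{cl}\operatorname{co}E\}$ is nonempty, and it is bounded by (i). Its largest element gives a point $w\in y-\operatorname{int}P$ that minimizes some $\xi\in P^*\setminus\{0\}$ over $\operatorname{cl}\operatorname{co}E$.

Let $y'\in E\cap\partial E$ lie in the neighborhood $w+\operatorname{int}P$ of $y$. By (i), $w\in\operatorname{co}F(x(y'))+P$. Hence $x(y')$ is the unique minimizer of $\varphi_\xi$, which proves local constancy. Countably many such neighborhoods cover the unsupported points. □

The countable set in (ii) can be dense in $A$.

**Example 4.1** Let $K$ be the Cantor set, $c$ the Cantor function and $\gamma(t)=(t,(1-t)^2)$. Put $A=[0,1]$, $P=\mathbb R^2_+$ and $F(x)=\gamma(K\cap c^{-1}(x))$. The graph of $F$ is compact. If $t_1<t<t_2$, then $[\gamma(t_1),\gamma(t_2)]$ meets $\gamma(t)+\operatorname{int}P$. Since $c$ is nondecreasing, $F$ is $P$-SNQF.

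For each gap $]t_1,t_2[$ of $K$, the point $(t_2,(1-t_1)^2)$ is an unsupported weak minimal point of $E$, with decision $c(t_1)$. These decisions are all the dyadic rationals in $]0,1[$.

Corollary 3.1 also holds when values are compared as sets. Recall that $x_0\in A$ is *$l$-minimal* iff, for $x\in A$, the inclusion $F(x_0)\subseteq F(x)+P$ implies $F(x)\subseteq F(x_0)+P$. It is *weakly $l$-minimal* iff no $x\in A$ satisfies $F(x_0)\subseteq F(x)+\operatorname{int}P$; see [2]. The next result gives a linear test of the kind used in [13], without convex values.

**Theorem 4.2** *Let $A$ be convex, and let $F$ be u.s.c., compact-valued and $P$-SNQF. For $x_0\in A$, the following are equivalent:*

(i) *$x_0$ is $l$-minimal;*

(ii) *$x_0$ is weakly $l$-minimal;*

(iii) *for every $x\in A\setminus\{x_0\}$ there is $\xi\in P^*$ with $\varphi_\xi(x_0)<\varphi_\xi(x)$.*

*Consequently, $F$ and $\operatorname{co}F$ have the same $l$-minimal solutions.*

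*Proof* Under (iii), the inclusion $F(x_0)\subseteq F(x)+P$ forces $x=x_0$, which gives (i). Statement (i) implies (ii), because compactness excludes $F(x_0)\subseteq F(x_0)+\operatorname{int}P$.

Suppose that (iii) fails for some $x\ne x_0$, and put $B:=[x_0,x]$. By Lemma 2.2, $S(B,F)$ is nonempty and closed. By (2), it does not contain $x_0$. Let $\bar x$ be its point nearest to $x_0$.

Fix $e\in\operatorname{int}P$ and $y\in F(x_0)$, and define
$$h(b):=\min\{t:y+te\in F_+(b)\},\qquad b\in B.$$
This function is lower semicontinuous by Lemma 2.2 (i). By (5), it satisfies the strict inequality (2) in place of $\varphi_\xi$. Thus it has a unique minimizer $b^*$.

The point $y+h(b^*)e$ lies in $F_+(b^*)$ but not in $F(B)+\operatorname{int}P$. Theorem 3.2 gives $b^*\in S(B,F)$. Hence $\bar x\in\,]x_0,b^*]$, so that $h(\bar x)<h(x_0)\le0$. This means that $y\in F(\bar x)+\operatorname{int}P$. Since $\bar x$ does not depend on $y$, (ii) fails.

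The last assertion follows from Lemma 2.2 (iii), since condition (iii) is the same for $F$ and $\operatorname{co}F$. □

## 5 Stability of the Solution Sets

We now apply Theorem 3.2 to perturbed problems. For strict perturbations, only the convex hulls of the values need to converge.

**Theorem 5.1** *Let $A,A_n$ be nonempty, closed and convex. Let $F,F_n$ be u.s.c. and compact-valued on $A,A_n$, respectively. Suppose that $F$ is $P$-SNQF, that each $F_n$ is $P$-NQF, and that*
$$\bigcup_nF_n\big(A_n\cap\mathbb B(0,r)\big)\ \text{ is bounded for every }r>0.\tag{6}$$
*Assume one of the following:*

(i) *$(A_n,F_n)\xrightarrow{\rm P.K.}(A,F)$;*

(ii) *$(A_n,\operatorname{co}F_n)\xrightarrow{\rm P.K.}(A,\operatorname{co}F)$, and each $F_n$ is $P$-SNQF or convex-valued.*

*Then, for each $\Sigma\in\{S^+,S,\operatorname{Sol}^H,\operatorname{Sol},\operatorname{Sol}^w\}$,*
$$\Sigma(A_n,F_n)\xrightarrow{\rm P.K.}\operatorname{Sol}(A,F).$$

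*Proof* Both assumptions imply the following two properties.

(C1) If $x_n\in A_n$, $y_n\in F_n(x_n)$ and $(x_n,y_n)\to(x,y)$ along a subsequence, then $x\in A$ and $y\in\operatorname{co}F(x)+P$.

(C2) If $x\in A$ and $y\in F(x)$, then $(x,y)$ is the limit of points $(x_n,y_n)$ with $x_n\in A_n$ and $y_n\in\operatorname{co}F_n(x_n)+P$.

By (1), it suffices to prove that
$$\limsup_n\operatorname{Sol}^w(A_n,F_n)\subseteq\operatorname{Sol}(A,F)\subseteq\liminf_nS^+(A_n,F_n).$$

We begin with the second inclusion. Let $x\in\operatorname{Sol}(A,F)$. By Theorem 3.2, $x$ is the unique minimizer of some $\varphi_\xi$ with $\xi\in P^*\setminus\{0\}$. Choose $\xi_n\in\operatorname{int}P^*$ with $\xi_n\to\xi$, and put $\psi_n(b):=\min_{y\in F_n(b)}\langle\xi_n,y\rangle$. By (C2), there are $x_n\in A_n$ with $x_n\to x$ and $\limsup_n\psi_n(x_n)\le\varphi_\xi(x)$. The sets
$$L_n:=\{b\in A_n:\psi_n(b)\le\psi_n(x_n)\}$$
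are closed and convex, and they contain $x_n$.

We claim that, for each $r>0$, eventually $L_n\subseteq\mathbb B(x,r)$. Otherwise, by convexity, there are $b_n\in L_n$ with $\|b_n-x\|=r$ along a subsequence. Take $z_n\in F_n(b_n)$ attaining $\psi_n(b_n)$. By (6), we may assume that $(b_n,z_n)\to(b,z)$. Then (C1) gives $b\in A$ and
$$\varphi_\xi(b)\le\langle\xi,z\rangle\le\varphi_\xi(x).$$
Since $b\ne x$, this contradicts uniqueness.

For large $n$, therefore, $L_n$ is compact, and $\psi_n$ attains its minimum over $A_n$ in $L_n$. These minimizers belong to $S^+(A_n,F_n)$ and converge to $x$.

For the first inclusion, let $x_n\in\operatorname{Sol}^w(A_n,F_n)$ and $x_n\to x$ along a subsequence.

In case (i), choose $y_n\in F_n(x_n)$ weak minimal in $F_n(A_n)$. By (6), we may assume that $y_n\to y$. Then $x\in A$ and $y\in F_+(x)$. Suppose that $y\in y'+\operatorname{int}P$ for some $y'\in F(A)$. Since $y'$ is a limit of points of $F_n(A_n)+P$, eventually $y_n\in F_n(A_n)+\operatorname{int}P$, a contradiction. Thus $x\in\operatorname{Sol}^w(A,F)$.

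In case (ii), Theorem 3.2 or Lemma 2.1 gives unit vectors $\xi_n\in P^*$ and points $y_n\in F_n(x_n)$ minimizing $\xi_n$ over $F_n(A_n)$. By (6), we may assume that $(\xi_n,y_n)\to(\xi,y)$. By (C1) and (C2), $x\in A$ and
$$\varphi_\xi(x)\le\langle\xi,y\rangle\le\langle\xi,y'\rangle\quad\text{for all }y'\in F(A).$$
Thus $x\in S(A,F)$.

In both cases, Theorem 3.2 gives $x\in\operatorname{Sol}(A,F)$. □

**Remark 5.1** Theorem 5.1 concerns solution sets, whereas [9, Theorems 4.1 and 4.2] concern minimizer pairs. It requires no rotundity, no proper quasiconvexity for the Henig sets, no recession condition and no separate convergence of $A_n$. On the other hand, it assumes (6). The limit of the Henig sets cannot be replaced by $\operatorname{Sol}^H(A,F)$, which is not closed in Example 3.1.

The last example shows that (6) cannot be omitted.

**Example 5.1** Let $A_n=A=[0,1]$, $P=\mathbb R^2_+$, $F(x)=\{(x,x)\}$ and
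$$F_n(x)=\{(x,x)+s(n,-2):0\le s\le x\}.$$
Then $F$ is $P$-SNQF, and each $F_n$ has a compact convex graph. We have $F(x)\subseteq F_n(x)$, and the parameter $s$ tends to $0$ along every bounded sequence taken from the epigraphs of the $F_n$. Hence $(A_n,F_n)\xrightarrow{\rm P.K.}(A,F)$.

The minimal points of $F_n(A)$ form the segment $[(0,0),(n+1,-1)]$. Therefore $\operatorname{Sol}(A_n,F_n)=[0,1]$, whereas $\operatorname{Sol}(A,F)=\{0\}$. These segments converge to $\mathbb R_+\times\{0\}$, so the convergence of minimal point sets stated in [9, Theorem 3.4] also needs an additional hypothesis. That theorem is not used here.

## 6 Conclusions

For u.s.c., compact-valued, strictly naturally quasi-functions in finite dimensions, replacing the values by their convex hulls may change the minimal points, but it does not change the solutions. Weighted sums characterize the efficient, weakly efficient and Henig solution sets, and countably many decisions account for all unsupported points. For closed feasible sets, the solution sets of locally equibounded naturally quasi-functional approximations converge to the efficient solution set. Without strictness, weighted sums can miss solutions. For closed feasible sets and bounded sublevel sets, this requires a tie at an unsupported point.
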